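\documentclass[acmsmall,nonacm]{acmart}

\newcommand{\GL}{\ensuremath{\mathrm{G}\mathcal{L}}}
\newcommand{\Lmu}{\ensuremath{\mathcal{L}_\mu}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\val}[1]{\lvert #1\rvert}
\newcommand{\du}{^{\mathrm{d}}}
\newcommand{\asg}{\mathbin{:=}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\MBV}{\mathrm{MBV}}

\title{Fixpoints as Repeat-Until Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short, self-contained proof is given of the theorem of Abou El Wafa and Platzer that first-order game logic and the first-order modal $\mu$-calculus are equiexpressive and deductively equivalent.
As in the original, the signature contains equality and nondeterministic assignment and is otherwise arbitrary, and formulas have no free fixpoint variables.
The proof shows that a repeat-until game computes a least fixpoint among formulas ordered by provable implication.
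This calculation is valid in both calculi.
It yields preservation of meaning, preservation of proofs and both provable roundtrips, with no intermediate logic and no second translation for one-element structures.
\end{abstract}
\maketitle

\section{Introduction}

The modal $\mu$-calculus \cite{kozen} describes recursion by named fixpoint variables, whereas game logic \cite{parikh} has only loops.
Propositionally, loops are strictly weaker \cite{bgl}.
Abou El Wafa and Platzer \cite[Theorems 5.5 and 5.10]{source} showed that the gap closes for the first-order logics \GL{} and \Lmu{} with equality and nondeterministic assignment.
Formulas without free fixpoint variables can be translated in both directions so that meaning and provability are preserved and each formula is provably equivalent to its roundtrip translation.

The reason is easy to state: individual variables can record which fixpoint is to be unfolded next \cite{direct}.
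The existing proof is considerably more involved.
It abstracts both logics to propositional ones, imports an equivalence between the propositional $\mu$-calculus and right-linear game logic \cite{sabotage}, and then eliminates recursive games.
Since nothing can be recorded in a one-element structure, it also needs a second translation with its own equivalence proof.

This article argues directly.
Order the formulas of a calculus by provable implication.
The fixpoint rules of \Lmu{} say that every $\mu X.\varphi$ is a least pre-fixpoint in this order, and the loop rules of \GL{} say the same about $\dia{\alpha^*}\varphi$.
So it suffices to show that \emph{if loops have least pre-fixpoints, then so do all positive $\mu$-calculus expressions}.
The rules of each calculus then hold in the other, and the roundtrips are provable because least elements are unique.

\subsubsection*{Contributions}
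The equivalence theorem is reproved in full (Theorem~\ref{thm:main}) from one fixpoint calculation (Proposition~\ref{prop:key}), without using any result of \cite{source,direct,sabotage}.
The translation is a variant of the one in \cite{direct}.
What is new is its verification, which is carried out once for both calculi and covers structures of every size.
It needs no normal forms, no greatest fixpoint case and no separate semantic correctness proof.

\subsubsection*{Outline}
Sections~\ref{sec:logics} and~\ref{sec:calculi} recall the logics and their calculi.
The theorem is proved in Section~\ref{sec:main}, with the check of the substitution clauses in Appendix~\ref{sec:subst}.
Section~\ref{sec:ode} adds a brief complement on differential equations, and Section~\ref{sec:related} discusses earlier work.

\section{First-Order Games and Fixpoints}\label{sec:logics}

This section recalls the definitions of \cite{source} and the standard translation of games into fixpoints.

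\subsection{Syntax and Semantics}

Fix infinitely many individual variables and a signature of function, relation and action symbols.
An \emph{atomic game} $a$ has the form $\bar x\xleftarrow{\mathfrak a}\bar\theta$, where $\mathfrak a$ is an action symbol.
It reads the terms $\bar\theta$ and writes the variables $\bar x$.
Nondeterministic assignment $x\asg *$ is always an atomic game, and $\exists x\,\varphi$ stands for $\dia{x\asg *}\varphi$.
With $p$ ranging over atomic formulas, including equations, the grammars are
\begin{align*}
\GL:\quad &\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\psi\mid\dia{\alpha}\varphi
\qquad
\alpha ::= a\mid{?\varphi}\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*\mid\alpha\du\\
\Lmu:\quad &\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\psi\mid\dia{a}\varphi\mid X\mid\mu X.\varphi
\end{align*}
In $\mu X.\varphi$, all free occurrences of $X$ in $\varphi$ are positive, that is, under an even number of negations.
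A formula is \emph{closed} if it has no free fixpoint variables, and a \emph{sentence} if it has no free variables of either kind.
Let $\bot$ be the sentence $\exists x\;x\neq x$.

A structure has a nonempty domain and assigns to each action symbol and argument tuple an upward closed family of sets of result tuples.
The formula $\dia{a}\varphi$ holds in a state if the family for the current values of $\bar\theta$ contains a set all of whose members make $\varphi$ true when written to $\bar x$.
For $x\asg *$ the family consists of the nonempty sets.
The operator $\mu$ denotes the least fixpoint on sets of states, and composite games have the meaning given by
\begin{equation}\label{eq:games}
\begin{gathered}
\dia{?\psi}\varphi\leftrightarrow\psi\wedge\varphi\qquad
\dia{\alpha\cup\beta}\varphi\leftrightarrow\dia\alpha\varphi\vee\dia\beta\varphi\\
\dia{\alpha;\beta}\varphi\leftrightarrow\dia\alpha\dia\beta\varphi\qquad
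\dia{\alpha\du}\varphi\leftrightarrow\neg\dia\alpha\neg\varphi
\end{gathered}
\end{equation}
and $\dia{\alpha^*}\varphi\leftrightarrow\mu X_\alpha.(\varphi\vee\dia\alpha X_\alpha)$, where $X_\alpha$ is a variable reserved for $\alpha$.
\emph{In \Lmu{}, these five equivalences are used as definitions of $\dia\alpha\varphi$.}
Unfolding them turns a \GL{} formula $\varphi$ into a closed \Lmu{} formula $\varphi^F$ with the same meaning.

\subsection{Variables and Substitution}

The set $\BV(\alpha)$ consists of the variables written by the atomic games of $\alpha$ outside tests.
Its subset $\MBV(\alpha)$ of necessarily written variables equals $\BV(a)$ for atomic games and is empty for tests and loops.
It is the intersection for $\alpha\cup\beta$, the union for $\alpha;\beta$, and unchanged by duals.
Free individual variables are given by $\FV(a)=\FV(\bar\theta)$, $\FV(X)=\emptyset$ and
\begin{equation}\label{eq:fv}
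\FV(\dia\alpha\varphi)=\FV(\alpha)\cup(\FV(\varphi)\setminus\MBV(\alpha)),
\end{equation}
and likewise for $\alpha;\beta$ with $\beta$ in place of $\varphi$.
All other constructs collect the free variables of their parts.
By induction on $\alpha$, equation \eqref{eq:fv} also holds for the defined modalities of \Lmu{}, so $\FV(\varphi^F)=\FV(\varphi)$.

The assignment $x\asg\theta$ abbreviates $y\asg *;\,?y{=}\theta;\,x\asg *;\,?x{=}y$, where $y$ is fresh for the formula in which it is used.
Write $\varphi'$ for the result of substituting $\theta$ for $x$ in $\varphi$.
If $\theta$ is $x$, this is $\varphi$.
Otherwise, substitution acts as usual on atomic formulas and on the arguments of atomic games, and it commutes with $\neg$ and $\wedge$.
Moreover, $X'=\dia{x\asg\theta}X$ and $(\mu X.\varphi)'=\dia{x\asg\theta}\mu X.\varphi$, and
\[
(\dia\alpha\varphi)'=
\begin{cases}
\dia{\alpha'}\varphi & \text{if $\alpha$ is \emph{overwriting}: } x\in\MBV(\alpha),\\
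\dia{\alpha'}\varphi' & \text{if $\alpha$ is \emph{neutral}: } \BV(\alpha)\cap(\{x\}\cup\FV(\theta))=\emptyset,\\
\dia{x\asg\theta;\alpha}\varphi & \text{otherwise.}
\end{cases}
\]
In \Lmu{} this clause is used only for atomic $\alpha$.
Composite $\alpha'$ are defined in Appendix~\ref{sec:subst}.

\section{Proof Calculi}\label{sec:calculi}

The calculi of \cite{source} are recalled in Section~\ref{sec:rules}.
Section~\ref{sec:common} collects the facts they have in common.

\subsection{Axioms and Rules}\label{sec:rules}

Both calculi contain the propositional tautologies, modus ponens, the first-order equality axioms,\footnote{The equality axioms are not listed in \cite{source}. Reflexivity is taken here in the form $\forall x\;x=x$. This yields the quantifier rule $G_\exists$ that is stated there to be derivable, and it adds nothing to a calculus with that rule.} and
\[
(\mathrm M)\ \ \frac{\varphi\to\psi}{\dia a\varphi\to\dia a\psi}
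\qquad
(\exists)\ \ \varphi'\to\exists x\,\varphi
\qquad
(\mathrm C)\ \ \psi\wedge\dia a\varphi\to\dia a(\psi\wedge\varphi),
\]
where in (C) the formula $\psi$ is closed and $\FV(\psi)\cap\BV(a)=\emptyset$.
The \GL{} calculus adds the axioms \eqref{eq:games} and the first line below.
The \Lmu{} calculus adds the second line.
\begin{align*}
(*)\ \ &\varphi\vee\dia\alpha\dia{\alpha^*}\varphi\to\dia{\alpha^*}\varphi
&(\mathrm I_*)\ \ &\frac{\varphi\vee\dia\alpha\psi\to\psi}{\dia{\alpha^*}\varphi\to\psi}\\
(\mu)\ \ &\varphi[X\mapsto\mu X.\varphi]\to\mu X.\varphi
&(\mathrm I_\mu)\ \ &\frac{\varphi[X\mapsto\psi]\to\psi}{\mu X.\varphi\to\psi}
\end{align*}
Replacing all free fixpoint variables by the sentence $\mu Y.Y$ maps each \Lmu{} axiom or rule instance to another one.
So derivations of closed formulas from closed hypotheses can be assumed to consist of closed formulas.

\begin{lemma}[Soundness]\label{lem:sound}
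Every closed formula provable in \Lmu{} is valid.
\end{lemma}
\begin{proof}
Rule (M) is sound by definition, and $(\mu)$ and $(\mathrm I_\mu)$ are sound by the Knaster--Tarski theorem.
For (C), induction on $\psi$ shows that its truth is independent of any $x\notin\FV(\psi)$, provided this holds for the sets interpreting its fixpoint variables.
In the case of $\mu$, independence passes through the transfinite approximants.
For $(\exists)$, induction along the substitution clauses shows that a closed $\varphi'$ holds exactly if $\varphi$ holds after setting $x$ to the value of $\theta$.
\end{proof}

\subsection{Reasoning in Either Calculus}\label{sec:common}

Let $H$ be either calculus, possibly extended by closed formulas as further axioms.
The letters $A,B,Z,\ldots$ range over closed formulas of $H$.
Write $A\le B$ if $H$ proves $A\to B$, and $A\equiv B$ if $A\le B\le A$.
A \emph{pre-fixpoint} of a map $f$ on formulas is an $A$ with $f(A)\le A$.
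A least pre-fixpoint is unique up to $\equiv$, and it is a fixpoint if $f$ is monotone.

In both calculi \eqref{eq:games} is provable and $\dia{\alpha^*}A$ is the least pre-fixpoint of $B\mapsto A\vee\dia\alpha B$.
By induction on $\alpha$, every $\dia\alpha$ is therefore monotone.
The usual quantifier laws hold as well.
Indeed $A\le\exists x\,A$ by $(\exists)$.
If $A\le B$ and $x\notin\FV(B)$, then $\neg B\wedge\exists x\,A\le\exists x(\neg B\wedge A)\le\exists x\;x\ne x$, so $\exists x\,A\le B$.
With (C), it follows that $\exists x(B\wedge A)\equiv B\wedge\exists x\,A$ whenever $x\notin\FV(B)$.

For a term $\theta$ other than $x$, put $\sigma A=\dia{x\asg\theta}A\equiv\exists y(y=\theta\wedge\exists x(x=y\wedge A))$.
The choice of the fresh $y$ is immaterial: for another fresh $z$, the formula $\exists z\;z=\theta$ is provable, and (C) moves $y=z$ under $\exists x$.
So $\sigma$ is monotone.
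Let $D$ be the sentence $\exists u\exists v\;u\neq v$.

\begin{lemma}[Assignment]\label{lem:assign}
For every closed formula $A$:
\begin{enumerate}
\item $A'\equiv\sigma A$. In particular, $\sigma$ commutes with $\neg$ and $\wedge$ up to $\equiv$.
\item $\neg D\wedge\exists x\,A\le A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $B$ is provable, then so is $\neg\exists x\neg B$, and hence $B'$ by $(\exists)$.
Applied to equivalences, this shows that substitution respects $\equiv$.
Now let $B$ be $\mu X.A$ in \Lmu{} and $\dia{(x\asg *;?\bot)^*}A$ in \GL.
Then $B\equiv A$, and substitution in $B$ just prefixes the assignment.
So $A'\equiv B'\equiv\sigma B\equiv\sigma A$.

(2) Let $\theta$ be a fresh variable, so that $x\notin\FV(\sigma A)$.
As $\neg D$ implies all equations between variables, $\neg D\wedge A\le\sigma A$ and $\neg D\wedge\neg A\le\sigma\neg A\equiv\neg\sigma A$.
Hence $\neg D\wedge\exists x\,A\le\neg D\wedge\sigma A\le A$.
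\end{proof}

\section{From Fixpoints to Games}\label{sec:main}

Section~\ref{sec:values} evaluates fixpoint expressions in the formulas of $H$.
Section~\ref{sec:repeat} shows that the values exist and are given by games.
The theorem is deduced in Section~\ref{sec:equiv}.

\subsection{Values of Fixpoint Expressions}\label{sec:values}

An \emph{expression} over $H$ is built like an \Lmu{} formula, except that arbitrary closed formulas of $H$, called \emph{parameters}, take the place of atomic formulas.
Parameters and fixpoint variables are leaves of size~$1$.
The \emph{value} $\val e$ of a closed expression $e$ is a formula of $H$, defined up to $\equiv$ by recursion on size:
\begin{gather*}
\val A=A\qquad\val{\neg e}=\neg\val e\qquad\val{d\wedge e}=\val d\wedge\val e\qquad\val{\dia ae}=\dia a\val e\\
\val{\mu X.e}=\text{the least pre-fixpoint of }A\mapsto\val{e[X\mapsto A]}.
\end{gather*}
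The last value is defined only if this map is total and has a least pre-fixpoint.
As the definition is compositional, a closed subexpression can be replaced by any other with the same value.

Given a sentence $S$, write $d\sqsubseteq_S e$ if the closed expressions $d$ and $e$ differ only in their parameters, and corresponding parameters $A$ of $d$ and $B$ of $e$ satisfy $S\wedge A\le B$ at positive positions and $S\wedge B\le A$ at negative positions.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $d\sqsubseteq_S e$ and both have values, then $S\wedge\val d\le\val e$.
\end{lemma}
\begin{proof}
Use induction on size.
Parameters and conjunctions are immediate, negation exchanges the two sides, and modalities use (C) and (M).
If $\mu X.d\sqsubseteq_S\mu X.e$, let $N=\val{\mu X.e}$.
Then $d[X\mapsto(S\to N)]\sqsubseteq_S e[X\mapsto N]$, so $S\wedge\val{d[X\mapsto(S\to N)]}\le\val{e[X\mapsto N]}\le N$.
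Thus $S\to N$ is a pre-fixpoint for $d$, and $\val{\mu X.d}\le(S\to N)$.
\end{proof}

\subsection{Repeat-Until Games}\label{sec:repeat}

Let $e$ be an expression whose free and bound fixpoint variables are among $X_1,\ldots,X_n$.
Choose \emph{control variables} $\bar c=c_0,\ldots,c_n$ that do not occur in $e$, and define the \emph{labels}
\[
\ell_i\;=\;(c_0=c_1\wedge\dots\wedge c_0=c_{i-1}\wedge c_0\neq c_i)\qquad(1\le i\le n).
\]
The labels are mutually exclusive, and $\exists\bar c\,\ell_i\equiv D$.
The game $\gamma_e$ plays $e$ until it reaches a free variable $X_i$, and then ends with label $\ell_i$.
A fixpoint $\mu X_i$ repeats its body until the label is no longer $\ell_i$:
\begin{align*}
\gamma_{A}&={?A};(?\bot)\du;\bar c\asg *
&\gamma_{\neg d}&=\gamma_d\du
&\gamma_{\dia ad}&=a;\gamma_d\\
\gamma_{X_i}&=\bar c\asg *;{?\ell_i}
&\gamma_{d\wedge e}&=(\gamma_d\du\cup\gamma_e\du)\du
&\gamma_{\mu X_i.d}&=\gamma_d;(?\ell_i;\gamma_d)^*;{?\neg\ell_i}
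\end{align*}
These clauses give $\FV(\gamma_e)\subseteq\FV(e)$ and $\bar c\subseteq\MBV(\gamma_e)$; the assignment in $\gamma_A$ serves only the latter purpose.
By \eqref{eq:fv}, every formula $\dia{\gamma_e}Z$ is thus \emph{control-free}, meaning that no control variable is free in it.

A single postcondition $Z$ supplies a value $Z_i=\exists\bar c\,(\ell_i\wedge Z)$ for every $X_i$.
Let $e^Z$ be the closed expression obtained from $e$ by replacing each free occurrence of each $X_i$ by the parameter $Z_i$ if the occurrence is positive, and by $(\neg Z)_i$ if it is negative.

\begin{proposition}[Games Compute Fixpoints]\label{prop:key}
For every expression $e$, every choice of control variables for $e$, and every closed formula $Z$, the expression $e^Z$ has the value $\dia{\gamma_e}Z$.
In particular, every closed expression $e$ has the value $\dia{\gamma_e}\bot$.
\end{proposition}
\begin{proof}
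Use induction on the size of $e$.
Parameters, variables, conjunctions and modalities are immediate from \eqref{eq:games}.
So is negation, because $(\neg d)^Z$ and $\neg(d^{\neg Z})$ have equivalent parameters.

Let $e=\mu X_i.d$, and write $e^Z=\mu X_i.\tilde d$.
The map $f(A)=\val{\tilde d[X_i\mapsto A]}$ is total, by the induction hypothesis for the smaller closed expressions $\tilde d[X_i\mapsto A]$, each with its own control variables.
It is monotone by Lemma~\ref{lem:mono}.
The claim is that $M=\dia{\gamma_e}Z$ is the least pre-fixpoint of $f$.
Put
\[
h(A)=(\ell_i\wedge A)\vee(\neg\ell_i\wedge Z)\qquad\text{and}\qquad g(A)=\dia{\gamma_d}h(A).
\]
For $j\ne i$, exclusiveness of the labels gives $h(A)_j\equiv Z_j$ and $(\neg h(A))_j\equiv(\neg Z)_j$.
If $A$ is control-free, then $h(A)_i\equiv D\wedge A$.
As $X_i$ is positive in $d$, the induction hypothesis for $d$ and $h(A)$ yields
\begin{equation}\label{eq:gf}
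g(A)\equiv f(D\wedge A)\qquad\text{for control-free $A$.}
\end{equation}

\emph{$M$ is the least pre-fixpoint of $g$.}
By \eqref{eq:games}, $M\equiv\dia{\gamma_d}W$, where $W=\dia{(?\ell_i;\gamma_d)^*}(\neg\ell_i\wedge Z)$ is the least pre-fixpoint of $V\mapsto h(\dia{\gamma_d}V)$.
So $W\equiv h(M)$ and $M\equiv g(M)$.
If $g(B)\le B$, then $h(\dia{\gamma_d}h(B))\le h(B)$, so $W\le h(B)$ and $M\le g(B)\le B$.

\emph{$M$ is below every pre-fixpoint $A$ of $f$.}
For $B=\forall\bar c\,A$, equation \eqref{eq:gf} gives $g(B)\equiv f(D\wedge B)\le f(A)\le A$.
Since $g(B)$ is control-free, $g(B)\le B$.
Hence $M\le B\le A$.

\emph{$M$ is a pre-fixpoint of $f$.}
Let $S$ be the sentence $\forall\bar x(M\to D)$, where $\bar x$ lists $\FV(M)$.
Then $S\wedge M\le D\wedge M$.
Since $M$ is control-free, Lemma~\ref{lem:mono} and \eqref{eq:gf} give
\[
S\wedge f(M)\le f(D\wedge M)\equiv g(M)\equiv M.
\]
Also $\neg S\equiv\neg D\wedge\exists\bar x\,M\le M$ by Lemma~\ref{lem:assign}(2).
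Together these show $f(M)\le M$.
\end{proof}

The last step is the only one that concerns one-element structures.
There no label can be set, so a player who reaches $X_i$ loses, and the game evaluates the body once with $X_i$ false.
On a single state this already is the least fixpoint.

\subsection{Equiexpressiveness and Equivalence}\label{sec:equiv}

A closed \Lmu{} formula $\psi$ is an expression over either calculus, with its atomic formulas as parameters.
Define the \GL{} formula
\[
\psi^G=\dia{\gamma_\psi}\bot.
\]
Then $\FV(\psi^G)\subseteq\FV(\psi)$, and $\psi^G\equiv\val\psi$ in \GL{} by Proposition~\ref{prop:key}.
So $G$, like $F$, fixes atomic formulas and commutes with $\neg$, $\wedge$ and $\dia a$ up to $\equiv$.
To transfer axiom $(\exists)$, the same is needed for substitution.
This is checked clause by clause in Appendix~\ref{sec:subst}.

\begin{lemma}[Substitution]\label{lem:subst}
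For closed \Lmu{} formulas $\psi$, the \GL{} calculus proves $(\psi')^G\leftrightarrow(\psi^G)'$.
For \GL{} formulas $\varphi$, the \Lmu{} calculus proves $(\varphi')^F\leftrightarrow(\varphi^F)'$.
\end{lemma}

\begin{theorem}[Equiexpressiveness and Equivalence]\label{thm:main}
Over any signature with equality and nondeterministic assignment, the following hold for all \GL{} formulas $\varphi$ and all closed \Lmu{} formulas $\psi$.
\begin{enumerate}
\item \emph{Provable roundtrips:} $\vdash_{\GL}\varphi\leftrightarrow\varphi^{FG}$ and $\vdash_{\Lmu}\psi\leftrightarrow\psi^{GF}$.
\item \emph{Equiexpressiveness:} In every structure, $\varphi$ and $\varphi^F$ hold in the same states, as do $\psi$ and $\psi^G$.
\item \emph{Proof translation:} $\Gamma\vdash_{\GL}\varphi$ implies $\Gamma^F\vdash_{\Lmu}\varphi^F$, and $\Delta\vdash_{\Lmu}\psi$ implies $\Delta^G\vdash_{\GL}\psi^G$, for any sets $\Gamma,\Delta$ of closed formulas of the respective logic.
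\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take $H=\Lmu$.
By induction on size, using $(\mu)$ and $(\mathrm I_\mu)$, every closed expression is its own value when read as a formula.
So Proposition~\ref{prop:key} gives $\psi\equiv\val\psi\equiv\dia{\gamma_\psi}\bot$, and in \Lmu{} the last formula is $\psi^{GF}$.

Take $H=\GL$.
Simultaneous induction on formulas and games shows that $\val{\varphi^F}\equiv\varphi$, and that $\val{\dia\alpha e}\equiv\dia\alpha\val e$ for all closed expressions $e$, where $\dia\alpha$ is unfolded on the left.
For a loop, both sides are the least pre-fixpoint of $B\mapsto\val e\vee\dia\alpha B$.
The other composite games are handled by \eqref{eq:games}.
Hence $\varphi^{FG}\equiv\val{\varphi^F}\equiv\varphi$.

(2) The translation $F$ preserves meaning by definition.
So $\psi^G$ has the meaning of $\psi^{GF}$, which is that of $\psi$ by (1) and Lemma~\ref{lem:sound}.

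(3) Let $H$ be the target calculus with the translated hypotheses as axioms, and use induction on the derivation.
Both translations add no free variables and, up to $\equiv$, fix atomic formulas and commute with $\neg$, $\wedge$, $\dia a$ and substitution.
They therefore preserve the shared axioms and rules.
Under $F$, the axioms \eqref{eq:games} become tautologies, and $(*)$ and $(\mathrm I_*)$ become instances of $(\mu)$ and $(\mathrm I_\mu)$.
For $G$, let $\mu X.\chi$ be closed and put $f(A)=\val{\chi[X\mapsto A]}$.
Then $\val{\chi[X\mapsto\rho]}\equiv f(\val\rho)$ for closed $\rho$.
So $(\mu)$ translates to $f(\val{\mu X.\chi})\le\val{\mu X.\chi}$, and $(\mathrm I_\mu)$ to the step from $f(\val\rho)\le\val\rho$ to $\val{\mu X.\chi}\le\val\rho$.
Both hold by the definition of $\val{\mu X.\chi}$.
\end{proof}

Part (2) is \cite[Theorem 5.5]{source}.
Parts (1) and (3), with no hypotheses, are \cite[Theorem 5.10]{source}.

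\section{Differential Equations}\label{sec:ode}

Since action symbols are arbitrary, they may denote evolutions along differential equations.
Theorem~\ref{thm:main} then shows that differential game logic and the differential $\mu$-calculus are equiexpressive, and that derivations from any set of closed axioms translate to derivations from the translated axioms.
The further link between differential equations and fixpoints is \cite[Theorem 6.3]{source}, which is independent of the preceding sections.
Its dyadic proof can be shortened by extending a Lipschitz map instead of taking a limit of step functions.

\begin{theorem}[Reachability as a Fixpoint]
Let $v:\mathbb R^m\to\mathbb R^m$ be continuously differentiable, $C\subseteq\mathbb R^m$ closed and $k_1,k_2\in\mathbb R$.
Let $K=\{x\in C:\lVert v(x)\rVert\le k_1,\ \lVert \mathrm Dv(x)\,v(x)\rVert\le k_2\}$.
Let $R$ be the set of $(x,y,t)$ such that a solution of $\dot x=v(x)$ within $K$ leads from $x$ to $y$ in time $t\ge0$.
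Then $R$ is the greatest fixpoint of
\[
Q\mapsto\bigl\{(x,y,t)\in K^2\times[0,\infty):\ \lVert y-x-t\,v(x)\rVert\le\tfrac{k_2t^2}{2},\ \ \exists u\ (x,u,\tfrac t2),(u,y,\tfrac t2)\in Q\bigr\}.
\]
\end{theorem}
\begin{proof}
The set $R$ is a post-fixpoint, by Taylor's theorem and by halving solutions.
Let $Q$ be any post-fixpoint and $(x,y,t)\in Q$.
If $t=0$, then $x=y\in K$.
Otherwise, repeated splitting defines a $K$-valued map $w$ on the dyadic multiples of $t$ in $[0,t]$, with $w(0)=x$ and $w(t)=y$, such that $(w(q),w(q+\delta),\delta)\in Q$ for neighboring points of each grid of mesh $\delta=t2^{-n}$.
Summing over the grid points $q$ between two grid points $r<s$ gives
\[
\Bigl\lVert w(s)-w(r)-\delta\sum_{r\le q<s}v(w(q))\Bigr\rVert\le\tfrac12k_2\delta(s-r).
\]
Letting $\delta\to0$ shows that $w$ is $k_1$-Lipschitz, so it extends continuously to a map from $[0,t]$ into the closed set $K$.
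The sums are now Riemann sums.
Hence $w(s)=x+\int_0^s v(w(q))\,\mathrm dq$ for dyadic $s/t$, and for all $s$ by continuity.
So $(x,y,t)\in R$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest earlier argument is in a preprint of Abou El Wafa and Platzer \cite[Section 4.2]{direct}.
It translates fixpoints directly into loops guarded by a control variable, and it reads the values of fixpoint variables off the goal region.
Both ideas are used here.
That work assumes relational actions and two constants with distinct values.
It verifies the translation semantically and treats provability separately.
The theorem for arbitrary monotone actions and arbitrary domains is from \cite{source}, where it rests on the propositional equivalence of \cite{sabotage}.
Semantic correctness of several of these propositional translations has been formalized by Xu, Abou El Wafa and Brieger \cite{xu}.

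Replacing jumps by loops and flags goes back to B\"ohm and Jacopini \cite{bj}, and Grathwohl, Kozen and Mamouras \cite{katb} verify such transformations equationally.
Evaluating fixpoint expressions in an order that need not be complete is the viewpoint of $\mu$-algebras \cite{santocanale}.
The first step for fixpoints in Proposition~\ref{prop:key} and the loop case of Lemma~\ref{lem:subst} are instances of the rolling and fusion rules of fixpoint calculus \cite{backhouse}.

\section{Conclusion}

The equivalence of \GL{} and closed \Lmu{} comes down to the provable fact that a repeat-until game computes a least fixpoint.
The proof of this fact uses only laws available in both calculi, so one calculation serves both.
The translation $G$ copies the body of each fixpoint and can be exponentially longer than its input.
The results of \cite{source} on robust properties and rational games are not reproved here.

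\appendix

\section{Substitution and the Translations}\label{sec:subst}

Substitution in games commutes with $?$, $\cup$ and ${}\du$.
The game $(\alpha;\beta)'$ is $\alpha';\beta$ if $\alpha$ is overwriting, $\alpha';\beta'$ if $\alpha$ is neutral, and $x\asg\theta;\alpha;\beta$ otherwise.
The game $(\alpha^*)'$ is $(\alpha')^*$ if $\alpha$ is neutral, and $x\asg\theta;\alpha^*$ otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:subst}]
Assume that $\theta$ is not $x$, as there is nothing to prove otherwise.
By Lemma~\ref{lem:assign}(1), it suffices to show $(\psi')^G\equiv\sigma\psi^G$ and $(\varphi')^F\equiv\sigma\varphi^F$.
The same lemma shows, in both calculi, that $\sigma p\equiv p'$, that $\sigma$ commutes with the Boolean connectives, and that atomic games $\alpha$ satisfy
\begin{equation}\label{eq:sigma}
\sigma\dia\alpha A\equiv\dia{\alpha'}A\ \ \text{if $\alpha$ is overwriting,}\qquad
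\sigma\dia\alpha A\equiv\dia{\alpha'}\sigma A\ \ \text{if $\alpha$ is neutral.}
\end{equation}
Each substitution clause of \Lmu{} either matches one of these laws or prefixes the assignment.
So $(\psi')^G\equiv\sigma\psi^G$ follows by induction on $\psi$.

For $F$, prove $(\varphi')^F\equiv\sigma\varphi^F$ in \Lmu{} simultaneously with \eqref{eq:sigma} for all \GL{} games $\alpha$ and closed \Lmu{} formulas $A$.
In the overwriting case, the auxiliary variables of assignments in $\alpha'$ are understood to be fresh for $A$.
The cases for formulas follow from the laws above and \eqref{eq:sigma}, or hold by definition.
Tests, choices and duals use that $\sigma$ commutes with the Boolean connectives; a choice is overwriting or neutral exactly if both alternatives are.

Suppose that $\alpha;\beta$ is overwriting or neutral.
If $\alpha$ is overwriting, apply \eqref{eq:sigma} to $\alpha$.
If $\alpha$ is neutral, then $\beta$ is of the same kind as $\alpha;\beta$, and \eqref{eq:sigma} applies first to $\alpha$ and then to $\beta$.
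Otherwise the claim holds by definition.

A loop is never overwriting, so let $\alpha$ be neutral.
Put $W=\dia{\alpha^*}A$ and $N=\dia{(\alpha')^*}\sigma A$.
Applying $\sigma$ to $W\equiv A\vee\dia\alpha W$ gives $\sigma W\equiv\sigma A\vee\dia{\alpha'}\sigma W$, so $N\le\sigma W$.
Conversely, let $T=\forall y(x=y\to\forall x(y=\theta\to N))$ with $y$ fresh.
By the quantifier laws, $\sigma B\le N$ is equivalent to $B\le T$ whenever $y\notin\FV(B)$.
In particular $\sigma T\le N$, so
\[
\sigma(A\vee\dia\alpha T)\equiv\sigma A\vee\dia{\alpha'}\sigma T\le\sigma A\vee\dia{\alpha'}N\le N.
\]
Thus $A\vee\dia\alpha T\le T$.
It follows that $W\le T$, that is, $\sigma W\le N$.
\end{proof}

\end{document}
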